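# The depth of inside approximation by neural networks on compactifications

Claude

*Autonomous unpublished manuscript*

## Abstract

Networks are inside dense on a compactification $K$ of $\mathbb R^n$ if those networks that extend continuously to $K$ are uniformly dense in $C(K)$. This article asks how many hidden layers that takes when $n\ge2$. For sigmoids, the ReLU and their usual relatives, and for every compactification to which translations extend, the answer is one, two or infinity, and the three cases are characterized. The sphere takes two layers, while no number suffices for the closed ball or for projective space. For the rectified powers $\max(t,0)^\alpha$, the number of layers needed on the ball and on projective space is determined exactly. It is finite if and only if $\alpha$ is an irrational algebraic integer greater than 1, it is never less than the degree of $\alpha$, and every value from 2 onward occurs.

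*Keywords:* Activation functions; Algebraic integers; Compactification; Depth; Inside approximation

## 1. Introduction

A possibility theorem for targets with prescribed behavior at infinity can mean two things. The approximating networks may be required to share that behavior, or they may only be required to be uniformly close. Stinchcombe (1999) called these *inside* and *outside* approximation, and showed that they differ for $n\ge2$. Sigmoid networks with one hidden layer approximate every continuous function on the one-point compactification from the outside, but only the constants from the inside. They also fail from the inside on the cube $[-\infty,+\infty]^n$, where he showed that a second hidden layer removes the difficulty.

The cube is a favorable case, because sigmoids of the coordinates are already continuous on it and separate its points. On the sphere, the ball and projective space, no nonconstant first-layer unit is continuous, so the right limit behavior has to come from cancellation in later layers. This raises the question studied here. *Given a compactification, does some number of hidden layers permit inside approximation, and what is the least such number?*

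The answer has two parts. For the common activation functions, and for compactifications compatible with translation, a third layer never helps. For the rectified powers $\max(t,0)^\alpha$, the ball can require any number of layers from two onward, depending on the arithmetic of $\alpha$. It requires two when $\alpha=\sqrt2$ and seventeen when $\alpha=2^{1/17}$. No number suffices when $\alpha$ is $1$, $3/2$ or $\pi$.

Section 2 treats the common activation functions. Theorem 2.1 shows that two layers do whatever any number can do, Theorem 2.2 lists the compactifications for which one is enough, and Theorem 2.3 shows that the hypothesis on translations is needed. Section 3 treats the rectified powers. Theorem 3.1 identifies the least depth, Theorem 3.2 gives its arithmetic, and Theorem 3.3 shows that outside approximation has no such hierarchy. Section 4 discusses earlier work, and the proofs are collected in Section 5.

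## 2. Inside approximation with standard activation functions

### 2.1. Definitions and notation

The input dimension is $n\ge2$, functions are real valued, and $\mathbb N=\{0,1,2,\dots\}$. Closures and denseness refer to the sup norm unless otherwise stated.

#### 2.1.1. Compactifications

For $m\ge1$, let $C_0^m$ be the continuous functions on $\mathbb R^m$ that vanish at infinity, and let $\mathring C^m=C_0^m+\mathbb R$. Let $\vec C^m$ be the functions on $\mathbb R^m$ that extend continuously to $[-\infty,+\infty]^m$.

For a Hausdorff compactification $K$ of $\mathbb R^n$, restriction identifies $C(K)$ with a closed algebra of bounded continuous functions containing $\mathring C^n$. Every such algebra arises in this way.

**Definition 2.1.** $K$ is **equivariant** if $C(K)$ is invariant under translations.

The following compactifications are equivariant.

- The *sphere*, with $C(K)=\mathring C^n$.
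- The *cube*, with $C(K)=\vec C^n$.
- The *torus* $(\mathbb R\cup\{\infty\})^n$.
- The *simplex*, which is the closure of the image of $x\mapsto(1,e^{x_1},\dots,e^{x_n})/(1+\sum_i e^{x_i})$.
- The *ball* $\mathbb B^n$. A continuous $f$ belongs to $C(\mathbb B^n)$ if $f(r\omega)$ converges as $r\to\infty$, uniformly in $\omega\in S^{n-1}$. The limit is written $f_\infty(\omega)$.
- *Projective space* $\mathbb P^n$, for which $f_\infty$ must also be even.

**Definition 2.2.** A function on $\mathbb R^n$ is **polyhedral** if it equals $F(\ell_1,\dots,\ell_N)$ for some $N$, some $F\in\vec C^N$ and some linear forms $\ell_i$.

A *direction* is a nonzero linear form up to a scalar multiple. For a set $D$ of directions, let $A_D$ be the closed span of the constants and the functions $\psi\circ\ell$ with $\psi\in C_0^1$ and $\ell\in D$.

**Definition 2.3.** $D$ is **line-dense** if it spans the dual of $\mathbb R^n$ and is dense in every projective line that it meets at least twice.

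The set of rational directions is an example.

#### 2.1.2. Networks and inside depth

Let $g$ be continuous and not identically zero. Let $S^n_{g,0}$ be the affine functions, and let $S^n_{g,k}=\operatorname{span}(g\circ S^n_{g,k-1})$ be the networks with $k$ hidden layers. Widths and weights are unrestricted, and no connection skips a layer. Each $S^n_{g,k}$ contains the constants. The same notation is used in dimension 1.

Following Stinchcombe (1999), a set $S$ is *outside dense* for $C(K)$ if the closure of $S$ contains $C(K)$. It is *inside dense* if the closure of $S\cap C(K)$ does.

**Definition 2.4.** The **inside depth** $\kappa_g(K)$ is the least $k$ for which $S^n_{g,k}$ is inside dense for $C(K)$. It is $\infty$ if there is no such $k$.

**Definition 2.5.** A continuous $g$ is **standard** if it has two different asymptotes. That is, $g(t)-a_\pm t-b_\pm\to0$ as $t\to\pm\infty$, with $(a_+,b_+)\ne(a_-,b_-)$.

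Every continuous function with different finite limits at $\pm\infty$ is standard. So are the ReLU, leaky ReLU, softplus, ELU, GELU and SiLU.

### 2.2. Results for standard activation functions

#### 2.2.1. Characterization

The first result settles when the inside depth is finite.

**Theorem 2.1.** *Let $g$ be standard and $K$ equivariant. The following are equivalent.*

(a) *$\bigcup_kS^n_{g,k}$ is inside dense for $C(K)$.*

(b) *$S^n_{g,2}$ is inside dense for $C(K)$.*

(c) *The polyhedral functions in $C(K)$ are dense in $C(K)$.*

The second separates depth one from depth two.

**Theorem 2.2.** *If $D$ is line-dense, then $A_D=C(K_D)$ for an equivariant compactification $K_D$. For standard $g$ and equivariant $K$, $\kappa_g(K)=1$ if and only if $K=K_D$ for some line-dense $D$.*

The inside depth of an equivariant compactification is therefore the same for all standard activation functions. Also, one layer can succeed only if the two ends of every straight line meet in $K$.

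**Corollary 2.2.1.** *For every standard $g$, the sphere, cube, torus and simplex have inside depth $2$. The ball and projective space have inside depth $\infty$.*

#### 2.2.2. The role of equivariance

Without equivariance, the conclusion of Theorem 2.1 can fail.

**Theorem 2.3.** *For the sigmoid $g(t)=\min(\max(t,0),1)^2$, there are compactifications of $\mathbb R^2$ whose inside depths are finite and arbitrarily large.*

## 3. Inside approximation with rectified powers

Standard activation functions fail on the ball because each network has only finitely many finite limits along rays from the origin. Other rates of growth can escape this obstruction.

### 3.1. Definitions and notation

For $\alpha>0$, let $g_\alpha(t)=\max(t,0)^\alpha$, and write $\kappa_\alpha$ for $\kappa_{g_\alpha}$. The function $c_+g_\alpha(t)+c_-g_\alpha(-t)$ generates the same networks whenever $|c_+|\ne|c_-|$. The results below therefore cover every activation function that is positively homogeneous of positive degree and neither even nor odd.

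Put $E_0=\{0,1\}$. Let $E_{k+1}$ consist of all numbers

$$
e=\alpha a-\sum_{i=1}^j(a-b_i),\qquad j\in\mathbb N,\quad a,b_i\in E_k,\quad b_i<a. \tag{1}
$$

The $b_i$ may repeat. The number $a$ is called the *base* of the representation (1). It will turn out that $E_k$ is the set of growth exponents available to networks with $k$ hidden layers.

**Definition 3.1.** For noninteger $\alpha$, the **resonance index** $\rho(\alpha)$ is the least $k\ge1$ such that $0\in E_k$ has a representation with positive base. It is $\infty$ if there is no such $k$.

Since $\alpha$ is not an integer, $\rho(\alpha)\ge2$. Each $E_k$ has only finitely many elements above any given bound, so deciding whether $\rho(\alpha)\le k$ is a finite check.

### 3.2. Results for rectified powers

#### 3.2.1. The depth of the ball

**Theorem 3.1.** *If $\alpha$ is not an integer, then*

$$\kappa_\alpha(\mathbb B^n)=\kappa_\alpha(\mathbb P^n)=\rho(\alpha).$$

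*If $\alpha$ is an integer, both depths are infinite. In either case, if $k<\kappa_\alpha(\mathbb B^n)$, then $S^n_{g_\alpha,k}\cap C(\mathbb B^n)\subset\mathring C^n$.*

The mechanism is visible when $n=2$ and $\alpha=\sqrt2$. The two-layer network $(|x|^\alpha+|y|^\alpha)^\alpha$ is homogeneous of degree $\alpha^2=2$. Taking a unit difference in each variable gives another two-layer network, which differs by $o(1)$ at infinity from

$$\alpha^3(\alpha-1)\operatorname{sgn}(xy)\,|xy|^{\alpha-1}\bigl(|x|^\alpha+|y|^\alpha\bigr)^{\alpha-2}.$$

This function is nonconstant and homogeneous of degree $0$, so the network records the direction in which its input goes to infinity.

The next result says when such an exact cancellation of exponents is possible.

**Theorem 3.2.** *Let $\alpha>0$ be a noninteger.*

(a) *$\rho(\alpha)<\infty$ if and only if $\alpha$ is an algebraic integer greater than $1$.*

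(b) *In that case $\rho(\alpha)\ge\deg\alpha$. Equality holds if the minimal polynomial of $\alpha$ is $t^d-\sum_{i<d}m_it^i$ with all $m_i\ge0$.*

(c) *$\rho(\alpha)=2$ if and only if $\alpha$ is a quadratic integer whose conjugate satisfies $|\alpha'|\le\alpha$.*

(d) *$\rho(\alpha)\to\infty$ as $\alpha$ tends to any positive transcendental number. In particular, the finite values of $\rho$ are unbounded even among quadratic integers.*

**Corollary 3.2.1.** *Networks based on $g_\alpha$ are inside dense on the ball, or on projective space, at some depth if and only if $\alpha$ is an irrational algebraic integer greater than $1$. For $\alpha=2^{1/d}$ with $d\ge2$, the least such depth is $d$.*

For example, the golden ratio requires two layers, $3-\sqrt2$ requires a finite number greater than two, and no number suffices for $\sqrt2-1$.

#### 3.2.2. Comparison with outside approximation

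These distinctions come entirely from requiring the approximants to have the right limit behavior.

**Theorem 3.3.** *If $g$ is standard, or if $g=g_\alpha$ for any $\alpha>0$, then $S^n_{g,2}$ is outside dense for $C(\mathbb B^n)$.*

## 4. Previous literature and what is new

Outside approximation of $\mathring C^n$ with one sigmoid layer is due to Ito (1992) and Chen, Chen and Liu (1995). Van Nuland (2024) extended it to a wide class of activation functions and described the uniform closures of deep networks whose activation function has finite limits. When the two limits agree, he showed that the closure of the one-layer networks is the real commutative resolvent algebra. That algebra is $A_D$ with $D$ the set of all directions. The Riemann sum argument in the proof of Theorem 2.2 adapts his. The new part of that theorem is the classification.

For inside approximation, the closest work is Stinchcombe (1999). His results give depth 2 for sigmoids on the cube and depth greater than 1 on the sphere. For the ReLU, depth 2 on the sphere follows from the known compactly supported two-layer networks; see Wang and Qu (2022), and Nguyen et al. (2026) for $L^p$ rates with these networks. Localization with two layers goes back at least to Chui, Li and Mhaskar (1994). Theorem 2.1 needs no compactly supported networks and covers all equivariant compactifications.

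I know of no earlier work on inside approximation for the ball or projective space. Noninteger powers have been studied as activation functions on compact domains, for example by Mhaskar (2019). Familiar depth separations concern the size of networks (Eldan and Shamir, 2016) or exact representation (Hertrich et al., 2021). Corollary 3.2.1 separates every depth from the next by denseness alone, with unlimited width, on one fixed compact space.

Several tools are borrowed. Producing monomials by differencing the activation function is standard (Leshno et al., 1993; Pinkus, 1999). The product in Lemma B extends the face product of a hyperplane arrangement (see Brown, 2000). Power asymptotics of the kind used for Theorem 3.1 are familiar from the theory of real power functions (Miller, 1994).

Non-equivariant compactifications are not classified here, and the inside depths for $|t|^\alpha$ and $\operatorname{sgn}(t)|t|^\alpha$ are not determined in general.

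## 5. Proofs

Besides the Stone–Weierstrass theorem, the following published results are used.

**(F1)** If $g$ is continuous and not a polynomial, then $S^1_{g,1}$ is dense in $C(\mathbb R)$ for uniform convergence on compact sets (Leshno et al., 1993).

**(F2)** For such $g$, if a vector space $\mathcal A\subset C(K)$ contains the constants and separates points, then $\operatorname{span}(g\circ\mathcal A)$ is dense in $C(K)$ (Stinchcombe, 1999, Theorem 5.1).

**(F3)** If $S^1_{g,1}$ contains an element of $\vec C^1\setminus\mathring C^1$, then it is inside dense for $\vec C^1$ (Stinchcombe, 1999, Theorem 2.1).

**(F4)** If $S^1_{g,1}$ contains a nonzero element of $C_0^1$, then $S^m_{g,1}$ is outside dense for $C_0^m$ for every $m$ (van Nuland, 2024).

**(F5)** If $\alpha$ is a real algebraic integer of degree at least 2, then $\mathbb Z[\alpha]$ has a unit $\theta>1$ whose images under all other embeddings $\mathbb Q(\alpha)\to\mathbb C$ have modulus less than 1. This follows from Dirichlet's unit theorem for orders (Neukirch, 1999, Ch. I, §§7 and 12).

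**(F6)** The lattice points of a rational polyhedral cone form a finitely generated monoid (Gordan's lemma; Fulton, 1993, §1.2).

Write $\Delta_sh(t)=h(t+s)-h(t)$.

A standard $g$ is not a polynomial, and one of $g(t+1)-g(t)$ and $2g(t)-g(2t)$ has different finite limits at $\pm\infty$. Hence $S^1_{g,1}$ contains a function $\sigma$ with $\sigma(-\infty)=0$ and $\sigma(+\infty)=1$.

Let $L=(\ell_1,\dots,\ell_N)$ be a list of linear forms that includes the coordinates. Let $X_L$ be the closure of $L(\mathbb R^n)$ in $[-\infty,+\infty]^N$, and identify $x$ with $L(x)$. This is an equivariant compactification. By Tietze's theorem, the polyhedral functions are the union of the spaces $C(X_L)$.

**Lemma A.** *If $g$ is standard, every bounded network based on $g$ is polyhedral.*

**Proof of Lemma A.** Call $z$ *tame* if there is a list $L$ with the following property. For each $p\in X_L$, there is an $\ell\in L\cup\{0\}$ such that $z(x)-\ell(x)$ has a finite limit as $x\to p$.

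Enlarging $L$ preserves this property. Affine functions are tame. Linear combinations of tame functions are tame, as one sees by merging the lists and adjoining the corresponding combinations of forms.

Suppose $z$ is tame, and fix $p$ and $\ell$ as above. As $x\to p$, $\ell(x)$ converges in $[-\infty,+\infty]$. If its limit is finite, $g(z(x))$ converges. If its limit is $\pm\infty$, then $g(z(x))-a_\pm\ell(x)$ has a finite limit. Adjoining the forms $a_\pm\ell$, $\ell\in L$, shows that $g\circ z$ is tame.

Thus every network is tame. A bounded tame function has a finite limit at every point of $X_L$, so it extends continuously to $X_L$. ∎

**Lemma B.** *Let $g$ be standard, and let $A$ be a closed, translation invariant subalgebra of $C(X_L)$ containing the constants. Then $S^n_{g,2}\cap A$ is dense in $A$.*

**Proof of Lemma B.** Write $X=X_L$. Put $p\sim p'$ if $f(p)=f(p')$ for every $f\in A$. The classes are closed, and by Stone–Weierstrass $A$ consists of all continuous functions that are constant on classes. The plan is to construct polynomials that respect $\sim$ formally, and then to convert them into networks without disturbing any of the identities.

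*Step 1: the structure of the classes.* Define an associative product by

$$(pq)_i=\begin{cases}p_i&\text{if }p_i=\pm\infty,\\ p_i+q_i&\text{otherwise.}\end{cases}$$

For $v\in\mathbb R^n$, $pv=vp$ is the translate $p+v$, which lies in $X$ if $p$ does. Since $q\mapsto pq$ is continuous, $X$ is closed under the product. For the same reason, translation invariance of $A$ shows that $p\sim p'$ implies $pq\sim p'q$. So $yq$ is defined for every class $y$ and every $q\in X$.

A *sign* is a point of $X$ with all coordinates in $\{0,\pm\infty\}$. Its *support* is its set of infinite coordinates. Linear images of $\mathbb R^n$ are closed, so the finite coordinates of any $q\in X$ agree with those of some $v\in\mathbb R^n$. Hence $q=e+v$ for a sign $e$.

Given a class $y$, choose $p\in y$ with as few finite coordinates as possible, and let $I(y)$ be the set of these coordinates. If $p'=e+v$ also lies in $y$, then $pe\sim p'e=p'$. The point $pe\in y$ is infinite wherever $p$ or $p'$ is, so minimality forces $p'$ to be finite on $I(y)$. Thus $I(y)$ is exactly the set of coordinates that are finite throughout $y$. It follows that:

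(i) $yq$ depends only on the coordinates of $q$ in $I(y)$;

(ii) $I(y+v)=I(y)$, and $I(yq)\subset\{i\in I(y):q_i\text{ is finite}\}$;

(iii) $y+v=y$ if and only if $\ell_i(v)=0$ for all $i\in I(y)$.

For the necessity in (iii), note that $y$ contains $p+mv$ for all $m\in\mathbb N$, and hence contains the limit of this sequence.

*Step 2: compatible polynomials.* Let $\mathcal P$ be the real polynomial ring in indeterminates $s_{i,c}$, where $1\le i\le N$ and $c\in\mathbb R$. Let $\mathcal P_I$ be the subring that uses only indices $i\in I$. With the conventions $s_{i,+\infty}=1$ and $s_{i,-\infty}=0$, define algebra homomorphisms by

$$\pi_q(s_{i,c})=s_{i,c+q_i}.$$

Then $\pi_q\pi_p=\pi_{pq}$. Choose $b$ with $\sigma(b)\ne\sigma(0)$, and fix a class $y_0$. We construct polynomials $P_y\in\mathcal P_{I(y)}$ satisfying

$$\pi_qP_y=P_{yq}\qquad\text{for all classes }y\text{ and all }q\in X. \tag{2}$$

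Begin with

$$P_{y_0+v}=\pi_v\prod_{i\in I(y_0)}(s_{i,b}-s_{i,0}),$$

which is well defined by (iii). Put $P_y=0$ for every other class with $|I(y)|\le|I(y_0)|$. Equation (2) holds for all these classes. Indeed, if $q$ is finite on $I(y)$, it acts on both sides as a translation. Otherwise both sides are zero.

Continue by induction on $|I(y)|$, treating one class $y$ from each translation orbit. Write $I=I(y)$. Let $\mathcal E$ be the finite set of nonzero restrictions of signs to $I$. It is closed under the product. By (i) and (ii), $P_{ye}$ is already defined for each $e\in\mathcal E$. We seek $P\in\mathcal P_I$ such that

$$\pi_eP=P_{ye}\qquad(e\in\mathcal E). \tag{3}$$

List $\mathcal E$ in order of nonincreasing support size, and start from $P=0$. Suppose (3) holds for every element before $e$, and put

$$R=P_{ye}-\pi_eP,\qquad \chi=\prod_{e_i=+\infty}s_{i,0}\prod_{e_i=-\infty}(1-s_{i,0}).$$

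The polynomial $R$ involves no index in the support of $e$, so $\pi_e(\chi R)=R$. Now let $e'$ precede $e$. If the two supports agree, then $e$ and $e'$ are opposite in some coordinate, and $\pi_{e'}\chi=0$. Otherwise $ee'$ has strictly larger support than $e$, so

$$\pi_{e'}R=P_{yee'}-\pi_{ee'}P=0.$$

Replacing $P$ by $P+\chi R$ therefore establishes (3) for $e$ and preserves the earlier equations.

When the list is exhausted, put $P_{y+v}=\pi_vP$. This is well defined by (iii). Writing $q$ as a sign plus a vector, one obtains (2) from (3). This completes the construction.

*Step 3: denseness.* Let $\mathcal Q$ consist of the $P\in\mathcal P$ for which $\pi_pP$ depends only on the class of $p$. For $P\in\mathcal Q$, let $f_P(p)$ be the value of $\pi_pP$ at $s_{i,c}=\sigma(c)$. The functions $f_P$ form a translation invariant subalgebra of $A$ that contains the constants. We show that they separate classes.

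Let $y\ne y_0$, labeled so that $|I(y)|\le|I(y_0)|$. Apply Step 2 to $y_0$, and let $P$ be the polynomial attached to the class of the origin. By (2), $\pi_pP$ is the polynomial attached to the class of $p$. Hence $P\in\mathcal Q$, and

$$f_P(y_0+v)=\prod_{i\in I(y_0)}\Delta_b\sigma(\ell_i(v)).$$

In particular $f_P(y_0)\ne0$. If $y$ is not a translate of $y_0$, then $f_P(y)=0$. If $y=y_0+v$, then (iii) gives $f_P(y_0+mv)\to0$ as $m\to\infty$, so $f_P(y_0+mv)\ne f_P(y+mv)$ for some $m$. In both cases $y$ and $y_0$ are separated. The $f_P$ are therefore dense in $A$.

*Step 4: conversion to networks.* Let $P\in\mathcal Q$ have degree at most $m$. For continuous $h$, define a linear functional on the polynomials of degree at most $m$ by

$$\Phi_h(s_{i_1,c_1}\cdots s_{i_j,c_j})=\Delta_{\sigma(c_1)}\cdots\Delta_{\sigma(c_j)}\Delta_1^{m-j}h(0).$$

Since $\sigma(+\infty)=1$, $\sigma(-\infty)=0$ and $\Delta_0=0$, the formula remains valid when some of the $c$'s are infinite. Consequently $u_h(p)=\Phi_h(\pi_pP)$ is a fixed linear combination of functions

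$$p\mapsto\Delta_{\sigma(c_1+p_{i_1})}\cdots\Delta_{\sigma(c_j+p_{i_j})}\Delta_1^{m-j}h(0).$$

It is continuous on $X$ and constant on classes, so $u_h\in A$. If $h\in S^1_{g,1}$, expanding the differences shows that $u_h\in S^n_{g,2}$. If $h(t)=t^m/m!$, then $u_h=f_P$. Only the values of $h$ on a fixed compact interval are involved, so (F1) shows that $f_P$ is a uniform limit of elements of $S^n_{g,2}\cap A$. ∎

**Proof of Theorem 2.1.** Clearly (b) implies (a), and Lemma A shows that (a) implies (c). To pass from (c) to (b), apply Lemma B to each of the algebras $C(K)\cap C(X_L)$. ∎

**Proof of Theorem 2.2.** Suppose $D$ is line-dense, and let $\ell,\ell'\in D$ be distinct directions. The functions $F\in C_0^2$ with $F(\ell,\ell')\in A_D$ form a closed, translation invariant space $V$. Consider

$$F(x,y)=\int c(t)\psi(x+ty)\,dt,\qquad c\in C_c^\infty(\mathbb R),\quad \hat\psi\in C_c^\infty(\mathbb R\setminus\{0\}).$$

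Its Fourier transform is a nonzero constant times $\hat\psi(\xi)c(\eta/\xi)/|\xi|$, so $F$ is a Schwartz function.

Cover the support of $c$ by consecutive intervals $J_i$ of length $\delta$, and choose $t_i\in J_i$ with $\ell+t_i\ell'\in D$. For all $x$ and $y$,

$$\Bigl|F(x,y)-\sum_i\psi(x+t_iy)\int_{J_i}c\Bigr|\le\delta\,\|c\|_\infty\|\psi'\|_1 .$$

Hence $F\in V$. The Fourier transform of any finite measure annihilating $V$ must therefore vanish off the line $\xi=0$. Such a measure is zero, so $V=C_0^2$.

It follows that $A_D$ contains the product of any two of its generators, so it is an algebra. Taking products over a basis chosen from $D$ shows that it contains $C_0^n$. It is translation invariant, and so defines an equivariant $K_D$. By (F3), after correcting limits with multiples of $1$ and $\sigma$, the set $S^1_{g,1}\cap C_0^1$ is dense in $C_0^1$. Thus $\kappa_g(K_D)=1$.

Conversely, suppose $K$ is equivariant and $\kappa_g(K)=1$. Let $D$ be the set of directions $\ell$ with $C_0^1\circ\ell\subset C(K)$. Then $A_D\subset C(K)$.

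*Only directions in $D$ occur.* Write $u\in S^n_{g,1}\cap C(K)$ as a constant plus $\sum_jh_j\circ\ell_j$, with distinct directions. Each $h_j$ has affine asymptotes. Since $u$ is bounded, the piecewise linear function $\lim_{r\to\infty}u(rx)/r$ is zero. Kinks on distinct hyperplanes cannot cancel, so the two slopes of each $h_j$ agree and the linear parts sum to zero. We may therefore take all the $h_j$ to be nonconstant elements of $\vec C^1$.

Fix $j$. For each $i\ne j$, difference $u$ along a vector in $\ker\ell_i\setminus\ker\ell_j$. Difference once more along a vector outside $\ker\ell_j$. The result is $\psi\circ\ell_j\in C(K)$ with $\psi\in C_0^1$. Here $\psi\ne0$, because periodic elements of $\vec C^1$ are constant. The translates of $\psi$ generate a dense subalgebra of $C_0^1$, so $\ell_j\in D$.

*$D$ is line-dense.* It spans because $C(K)$ separates points. Let $\ell,\ell'\in D$ be distinct. Then $F(\ell,\ell')\in C(K)$ for every $F\in C_0^2$.

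If $u$ as above approximates $F(\ell,\ell')$, choose $w\in\ker\ell\cap\ker\ell'$ on which no $\ell_j$ outside $\operatorname{span}(\ell,\ell')$ vanishes. The function $\lim_{r\to\infty}u(x+rw)$ is at least as good an approximant, and it uses only directions in $D\cap\operatorname{span}(\ell,\ell')$. Regard it as a function on $\mathbb R^2$.

Suppose $D$ missed an open arc of this projective line. Choose a nonzero Schwartz $F$ whose Fourier transform is compactly supported in the corresponding open double cone. Then $F$ has zero integral along every level line of each direction used. Its product with each approximant therefore has integral zero, and passing to the limit gives the contradiction $\int F^2=0$.

*Each $h_j$ has equal limits.* Put

$$J_\omega f(x)=\lim_{r\to\infty}[f(x+r\omega)-f(x-r\omega)].$$

For $u$ as above,

$$J_\omega u=\sum_j[h_j(+\infty)-h_j(-\infty)]\operatorname{sgn}\ell_j(\omega),$$

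which does not depend on $x$. By denseness, $J_\omega f$ exists and is constant for every $f\in C(K)$.

If some $h_j$ has unequal limits, then $J_\omega u\ne0$ for all $\omega$ in a nonempty open set $\Omega$. Every projective line contains a direction vanishing at a given point of $\Omega$, and $D$ is dense in some such line. Hence some $\ell\in D$ vanishes at some $\omega\in\Omega$. For nonzero $\psi\in C_0^1$, the function $f=(\psi\circ\ell)u$ lies in $C(K)$, yet $J_\omega f=(\psi\circ\ell)J_\omega u$ is not constant.

This contradiction shows that every such $u$ lies in $A_D$. Hence $C(K)=A_D$. ∎

**Proof of Corollary 2.2.1.** Let $L$ consist of the coordinates and their pairwise differences. Each of the first four algebras lies in $C(X_L)$, so its depth is at most 2.

A line-dense $D$ is infinite, so it contains a direction $\ell$ not represented in $L$. Choose $\omega\in\ker\ell$ on which no member of $L$ vanishes. All rays $x+r\omega$ converge to the same point of $X_L$, so no nonzero $\psi\circ\ell$ with $\psi\in C_0^1$ lies in $C(X_L)$. By Theorem 2.2, the depth is not 1.

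The limits of $F(\ell_1,\dots,\ell_N)$ along rays from the origin are values of $F$ on the finite set $\{0,\pm\infty\}^N$. Since $S^{n-1}$ is connected, a polyhedral $f\in C(\mathbb B^n)$ has constant $f_\infty$. Condition (c) of Theorem 2.1 therefore fails for $\mathbb B^n$ and $\mathbb P^n$. ∎

**Proof of Theorem 2.3.** For a positive integer $m$, obtain $K_m$ from $[-\infty,+\infty]^2$ by identifying $(-\infty,y)$ with $(+\infty,y^m)$ for $0\le y\le1$. The function

$$f(x,y)=(1-g(x))g(y)^m+g(x)g(y)$$

lies in $C(K_m)$ and is injective on the glued segment.

If $u\in S^2_{g,k}\cap C(K_m)$, the functions $u(\pm\infty,\cdot)$ are piecewise polynomials of degree at most $2^k$. When $m>2^k$, the identity $u(-\infty,y)=u(+\infty,y^m)$ forces both to be constant on $[0,1]$. Such networks cannot approximate $f$, so $\kappa_g(K_m)\ge\log_2m$.

For bounded $z$ and small $|\varepsilon|$, $g(\frac12+\varepsilon z)=(\frac12+\varepsilon z)^2$. Hence, for $k\ge1$, $S^2_{g,k+1}$ contains $S^2_{g,k}$ and all products of two of its elements. One fixed depth therefore contains $f$, the constants, and the following elements of $C(K_m)$:

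- $\Delta_1g(x+c)$ and $\Delta_1g(x+c)\,g(y+c')$, for $c,c'\in\mathbb R$;
- $b(y)$ and $g(x)b(y)$, where $b(y)$ is $g(y-1-c)$ or $g(-y-c)$ with $c\ge0$.

The first family separates each point with finite $x$ from all other points. Among the remaining points, the second family does the same for each point with $y\notin[0,1]$. The function $f$ separates the rest. By (F2), $\kappa_g(K_m)<\infty$. ∎

**Proof of Theorem 3.1.** Write $g=g_\alpha$.

*The lower bound.* It suffices to show that a network of depth less than the asserted value has only finitely many finite limits along rays from the origin. If such a network lies in $C(\mathbb B^n)$, connectedness of $S^{n-1}$ then makes its boundary function constant.

If $\alpha$ is an integer, then along each ray a given network eventually agrees with one of finitely many polynomials $Q$ on $\mathbb R^n$. If it has a finite limit there, that limit is $Q(0)$.

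Now let $\alpha$ be a noninteger. We have $\max E_k=\alpha^k$. If the number in (1) is at least $-M$, then

$$a\ge-M/\alpha,\qquad \sum_i(a-b_i)\le\alpha^{k+1}+M. \tag{4}$$

By induction, each $E_k\cap[-M,\infty)$ is finite.

We claim that for $z\in S^n_{g,k}$ and $\omega\in S^{n-1}$, there are coefficients $c_e$ such that, for every $M$,

$$z(r\omega)=\sum_{e\in E_k,\ e\ge-M}c_er^e+o(r^{-M})\qquad(r\to\infty). \tag{5}$$

This is clear for $k=0$, and it is preserved by linear combinations. Suppose it holds for $z$. If all coefficients vanish, or if the leading one is negative, then $g(z(r\omega))$ has the zero expansion. Otherwise $z(r\omega)=c_ar^a(1+w(r))$, where $c_a>0$ and $w$ has an expansion in the powers $r^{b-a}$ with $b<a$. Taylor's formula for $(1+w)^\alpha$ gives an expansion of $g(z(r\omega))$ whose exponents all have the form (1) with base $a$. This proves the claim.

Suppose $k+1<\rho(\alpha)$, and consider the constant term of this last expansion. It is zero if $a<0$. It is zero if $a>0$, by the definition of $\rho$. It is $g(c_0)$ if $a=0$. So in every case the constant term of $g(z(r\omega))$ is $0$ or $g(c_0)$.

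The constant term of an affine function does not depend on $\omega$. By induction, the constant term of a network of depth less than $\rho(\alpha)$ takes only finitely many values as $\omega$ varies. A finite radial limit equals that constant term, and the lower bound follows.

*The upper bound.* Let $\rho=\rho(\alpha)<\infty$. Since $\alpha$ is not an integer, we may define

$$T(z_0;z_1,\dots,z_j)=\frac{\Delta_{z_1}\cdots\Delta_{z_j}g(z_0)}{\alpha(\alpha-1)\cdots(\alpha-j+1)},$$

with $T(z_0)=g(z_0)$ when $j=0$. This operation takes networks of depth $k$ to a network of depth $k+1$. It vanishes wherever one of $z_1,\dots,z_j$ vanishes. Wherever $z_0+\sum_is_iz_i>0$ for all $s\in[0,1]^j$,

$$T(z_0;z_1,\dots,z_j)=z_1\cdots z_j\int_{[0,1]^j}\Bigl(z_0+\sum_is_iz_i\Bigr)^{\alpha-j}ds. \tag{6}$$

For each $e\in E_k$ there is a network $p_{k,e}\in S^1_{g,k}$ with $p_{k,e}(t)/t^e\to1$ as $t\to+\infty$. Indeed, start from $1$ and $t$. For $e$ as in (1), equation (6) shows that $T(p_{k,a};p_{k,b_1},\dots,p_{k,b_j})$ serves as $p_{k+1,e}$.

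These asymptotics say nothing near the hyperplane $x_1=0$, so the next construction confines the network to a cone without using an extra layer. Let $\Gamma=\{\ell_1\ge0,\dots,\ell_n\ge0\}$ be a narrow simplicial cone around $\omega_0=(1,0,\dots,0)$, so that $x_1$ is comparable to $|x|$ on $\Gamma$. Say that $q$ has *type* $(a,c)$ if $c\ge0$ is continuous on $\Gamma\cap S^{n-1}$ and

$$q(x)=x_1^a\bigl(c(x/|x|)+o(1)\bigr)$$

uniformly as $x\to\infty$ in $\Gamma$.

Let $e$ be as in (1), and let $q_1,\dots,q_l\in S^n_{g,k}$ have types $(a,c_1),\dots,(a,c_l)$. By (6), the network

$$T\bigl(p_{k,a}(x_1);\,p_{k,b_1}(x_1),\dots,p_{k,b_j}(x_1),\,q_1,\dots,q_l\bigr) \tag{7}$$

has type $(e,c)$, where

$$c=c_1\cdots c_l\int_{[0,1]^l}\Bigl(1+\sum_is_ic_i\Bigr)^{\alpha-j-l}ds.$$

The extra arguments leave the exponent unchanged, because $\sum_ib_i+la+(\alpha-j-l)a=e$. The function $c$ is positive exactly where all the $c_i$ are.

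Every representation of a positive number has a positive base. Working backward from the resonance, we obtain $a_k\in E_k$ for $1\le k\le\rho$ such that $a_\rho=0$, all the others are positive, and $a_{k+1}$ has a representation with base $a_k$.

Here $a_1=\alpha-j_0>0$ for some $j_0\in\mathbb N$. Put $q_i=T(\ell_i-j_0;1,\dots,1)$, with $j_0$ ones. This one-layer network vanishes where $\ell_i\le0$. Because $a_1>0$, it differs from $\max(\ell_i,0)^{a_1}$ by $o(|x|^{a_1})$, so it has type $(a_1,(\ell_i/x_1)^{a_1})$.

Apply (7) with $q_1,\dots,q_n$ to obtain $u_2$, with exponent $a_2$. For $2\le k<\rho$, apply (7) with the single extra argument $u_k$ to obtain $u_{k+1}$, with exponent $a_{k+1}$. Each $u_k$ vanishes outside $\Gamma$. The last one has exponent $0$. Thus $u_\rho\in S^n_{g,\rho}\cap C(\mathbb B^n)$, and its boundary function $c$ is positive in the interior of $\Gamma$ and zero elsewhere.

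The boundary functions of $S^n_{g,\rho}\cap C(\mathbb B^n)$ form a vector space invariant under $O(n)$. For $\varphi\in C(S^{n-1})$, its closure therefore contains

$$\omega\mapsto\frac{\int_{O(n)}\varphi(R^{-1}\omega_0)\,c(R\omega)\,dR}{\int_{O(n)}c(R\omega_0)\,dR}.$$

These functions converge uniformly to $\varphi$ as $\Gamma$ narrows. So the boundary functions are dense in $C(S^{n-1})$.

Finally, $S^n_{g,\rho}$ contains the nonnegative, compactly supported function $g(1-\sum_i|x_i|^{\alpha^{\rho-1}})$. Its translates and dilates span a dense subspace of $C_0^n$. Since $C(\mathbb B^n)/C_0^n$ is isometric to $C(S^{n-1})$, inside denseness for $\mathbb B^n$ follows. For $\mathbb P^n$, use the same compactly supported networks together with the networks $u(x)+u(-x)$. ∎

**Proof of Theorem 3.2.**

*Necessity in (a), and the inequality in (b).* Every element of $E_k$ is derived from $E_0$ by repeated use of (1). Replacing $\alpha$ by an indeterminate $t$ in a derivation gives an integer polynomial of degree at most $k$.

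If the last base is positive, this polynomial is monic of degree $k$. This follows by induction, since positive elements have positive bases and the subtracted terms in (1) have lower degree. So if $\rho(\alpha)=k$, then $\alpha$ is an algebraic integer of degree at most $k$.

Suppose $\alpha<1$ and $\alpha^k$ is the only positive element of $E_k$. With the base $a=\alpha^k$, every difference $a-b_i$ is at least $a$, which exceeds $\alpha a$. Then (1) is either $\alpha^{k+1}$ or negative. By induction, $\rho(\alpha)=\infty$.

*A sufficient condition.* Put $G_1=\mathbb N$. Let $G_{k+1}$ consist of all numbers

$$\alpha a+\lambda_1+\dots+\lambda_j,\qquad j\in\mathbb N,\quad a\in G_k,\quad\lambda_i>0,\quad a+\lambda_i\in G_k. \tag{8}$$

Comparison with (1) gives $\alpha^k-G_k\subset E_k$. Taking $a=0$ gives $G_k\subset G_{k+1}$. Taking all $\lambda_i=1$ gives, by induction,

$$\mathbb N+\mathbb N\alpha+\dots+\mathbb N\alpha^{k-1}\subset G_k. \tag{9}$$

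Moreover,

$$\alpha^k\in G_k\quad\Longrightarrow\quad\rho(\alpha)\le k. \tag{10}$$

To see this, take the least such $k$, which is at least 2. Write $\alpha^k=\alpha a+\sum_i\lambda_i$ as in (8). Then $a\le\alpha^{k-1}$, and equality is excluded by minimality. So $0=\alpha(\alpha^{k-1}-a)-\sum_i\lambda_i$ is a representation with positive base.

The equality in (b) follows from (9) and (10).

*Sufficiency in (a).* Let $\alpha>1$ be an algebraic integer of degree $d\ge2$. Embed $\Lambda=\mathbb Z[\alpha]$ as a lattice in $\mathbb R^d$ in the usual way. The first coordinate of $z$ is the real number $z$, and the other coordinates record its images $z'$ under the other embeddings.

Choose a rational simplicial cone that contains $(1,0,\dots,0)$ in its interior and whose nonzero points have positive first coordinate. Let $\Sigma$ be its set of lattice points. By (F6), $\Sigma$ is generated by finitely many positive numbers $\lambda_i$.

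Taking a power of the unit in (F5), choose a unit $\theta>1$ of $\Lambda$ with $|\theta'\alpha'|<1$ for every other embedding. Choose $s\in\Sigma$ far enough inside the cone that $s+\theta^{-1}\lambda_i\in\Sigma$ for every $i$.

If $a\in\Lambda$ has sufficiently large coefficients in the basis $1,\alpha,\dots,\alpha^{d-1}$, then $a$ and all the $a+\lambda_i$ lie in $G_d$, by (9). Put

$$t_0=\alpha a,\qquad t_{k+1}=\alpha(t_k+\theta^{-k}s).$$

We claim that

$$t_k+\theta^{-k}\Sigma\subset G_{d+1+k}. \tag{11}$$

For $k=0$, this is (8). For the inductive step, apply (8) to the element $t_k+\theta^{-k}s$, with arbitrary repetitions of the increments $\theta^{-k-1}\lambda_i$. The choice of $s$ makes these increments admissible.

The numbers $t_k/\alpha^k=t_0+s\sum_{j<k}(\alpha\theta)^{-j}$ are bounded by some $B$. Since $\alpha>1$, there is an integer $m\ge d+1$ with $\alpha^m\ge B+1$. Define

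$$z_k=\theta^k(\alpha^{k+m}-t_k)\in\Lambda.$$

Then

$$z_k\ge(\theta\alpha)^k\to\infty,\qquad z_{k+1}=\theta\alpha(z_k-s).$$

Under every other embedding this recursion is a contraction, so the conjugates $z_k'$ stay bounded. Hence $z_k\in\Sigma$ for large $k$. By (11),

$$\alpha^{k+m}=t_k+\theta^{-k}z_k\in G_{d+1+k}\subset G_{k+m}.$$

Now (10) gives $\rho(\alpha)<\infty$.

*Part (c).* We have $E_1=(\alpha-\mathbb N)\cup\{0\}$. With a positive base $\alpha-i$, the available differences are the positive integers and $\alpha-i$ itself. Hence $\rho(\alpha)=2$ if and only if

$$(\alpha-i)(\alpha-j)=l\qquad\text{for some }i,j,l\in\mathbb N\text{ with }i<\alpha.$$

If this holds, then $j<\alpha$, and $\alpha$ is a quadratic integer with conjugate $i+j-\alpha\in[-\alpha,\alpha)$.

Conversely, suppose $\alpha$ has minimal polynomial $t^2-pt+q$ over $\mathbb Z$ and $|\alpha'|\le\alpha$. Then $p\ge0$, $\alpha>p/2$ and $p^2>4q$. Take $i=\lfloor p/2\rfloor$, $j=p-i$ and $l=\lfloor p^2/4\rfloor-q$.

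*Part (d).* Fix a transcendental $\alpha_0>0$. We claim that for each $k$ and $M$, only finitely many polynomials arise from derivations of elements of $E_k\cap[-M,\infty)$ as $\alpha$ ranges over a small enough neighborhood of $\alpha_0$.

This is clear for $k=0$. For the inductive step, (4) bounds $a$ and the $b_i$ from below, so their polynomials lie in a finite set. Distinct members of that set have distinct values at $\alpha_0$, and hence differ by at least some $\delta>0$ on a smaller neighborhood. Then (4) also bounds $j$, which proves the claim.

Near $\alpha_0$, the condition $\rho(\alpha)\le k$ therefore makes $\alpha$ a root of one of finitely many monic integer polynomials. A small enough neighborhood contains no such root. The last assertion of (d) follows from (a) and the denseness of $\mathbb Z[\sqrt2]$ in $\mathbb R$. ∎

**Proof of Corollary 3.2.1.** Combine Theorems 3.1 and 3.2, noting that $t^d-2$ is irreducible. ∎

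**Proof of Theorem 3.3.** First, every $f\in C(\mathbb B^n)$ is a uniform limit of polyhedral functions. Let $\Theta$ be a finite $\delta$-net in $S^{n-1}$. The weights

$$w_\theta(x)=\Bigl(\sum_{\eta\in\Theta}e^{(\eta-\theta)\cdot x}\Bigr)^{-1},\qquad\theta\in\Theta,$$

are polyhedral and sum to 1. As $r\to\infty$, $w_\theta(r\omega)\to0$ uniformly over $|\theta-\omega|\ge2\delta$. Given $\varepsilon>0$, a small $\delta$ therefore makes $|f-\sum_\theta f_\infty(\theta)w_\theta|<\varepsilon$ outside a compact set. The difference is then within $\varepsilon$ of an element of $C_0^n$, which is also polyhedral.

It remains to approximate the elements of each $C(X_L)$ by $S^n_{g,2}$. For standard $g$, use Lemma B.

For $g=g_\alpha$ and an integer $j>\alpha$, $\Delta_1^jg$ is a nonzero element of $C_0^1$. Apply (F4) to $\exp(-\sum_\nu|y_\nu|)$. It follows that the closure of $S^n_{g,2}$ contains every function

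$$\exp\Bigl(-\sum_{\nu=1}^m g(\ell_{i_\nu}(x)+c_\nu)\Bigr).$$

Together with the constant 1, these functions are closed under multiplication and separate the points of $X_L$. Their span is therefore dense in $C(X_L)$. ∎
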